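\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\wkto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Newton methods for multi-material optimization\\ without structural assumptions}
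\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-bang formulation of a multi-material optimization problem in which the material is the potential of an elliptic equation. Clason and Kunisch proved local superlinear convergence of a semismooth Newton method for a regularization of this problem, under hypotheses on the unknown solution. For a nonnegative source, any H\"older continuous target, and all sufficiently small penalty and regularization parameters, we show that these hypotheses can be dropped and that there is only one stationary point. We also construct a variant of the method that converges superlinearly from every starting point, with or without regularization. The optimal coefficient need not be multi-bang, and nothing is assumed about its switching set. For general bounded data and arbitrary parameters, local convergence holds under a nondegeneracy condition.
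\end{abstract}

\section{Introduction}

We consider the distribution of materials with parameters $0<u_1<\dots<u_d$ in a domain $\Omega$. A coefficient $u\in U:=\{u\in L^2(\Omega):u_1\le u\le u_d\}$ determines the state $y=y(u)$ through
\[
-\Delta y+uy=f\quad\text{in }\Omega,\qquad \partial_{\mathbf n}y=0\quad\text{on }\partial\Omega .
\]
Let $g$ be the piecewise affine interpolant of $\frac\alpha2v^2$ at the points $u_i$, extended by $+\infty$ outside $[u_1,u_d]$, and let $g_\gamma(v)=g(v)+\frac\gamma2v^2$. The multi-bang approach of Clason and Kunisch \cite{CK14,CK16} leads to
\begin{equation}\label{eq:prob}
\min_{u\in U}J(u):=\calF(u)+\calG_\gamma(u),\qquad
\calF(u)=\tfrac12\norm{y(u)-z}_{L^2}^2,\quad \calG_\gamma(u)=\int_\Omega g_\gamma(u)\,dx .
\end{equation}
Here $\alpha>0$. The problem of interest has $\gamma=0$, and $\gamma>0$ is a Moreau--Yosida regularization. With $H_\gamma=\partial g_\gamma^*$, the state and the adjoint state $w$ satisfy, for $\gamma>0$, the Neumann system
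\begin{equation}\label{eq:CK}
-\Delta w+H_\gamma(-yw)w+y=z,\qquad -\Delta y+H_\gamma(-yw)y=f .
\end{equation}
The convergence theorem of \cite[\S4.2.1]{CK16} states that the semismooth Newton method for \eqref{eq:CK} converges locally superlinearly if the solution satisfies either $\norm{w}_\infty<\sqrt\gamma$, or strict complementarity and a spectral condition. The first alternative forces $\gamma\ge c\alpha^2$ unless $u\equiv u_1$. No criterion in terms of the data is given for the second, and $\gamma=0$ is excluded.

Our main result, Theorem~\ref{thm:global}, concerns H\"older continuous data with $0\le f\not\equiv0$ and all $\alpha>0$, $\gamma\ge0$ for which $\alpha+\gamma$ is small. The target need not be close to an attainable state. We prove that \eqref{eq:prob} has exactly one stationary point, that for $\gamma>0$ the theorem of \cite{CK16} holds with no hypothesis on this point, and that a modified Newton method converges to it globally and superlinearly, also for $\gamma=0$. Theorem~\ref{thm:local} is a local version for arbitrary bounded data and parameters. Both theorems admit singular sets of positive measure, on which the coefficient takes none of the values $u_i$. Such sets occur for open sets of targets (Example~\ref{ex}).

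We comment briefly on related work. For bilinear problems with a Tikhonov term, local superlinear convergence is proved in \cite{CCM} under a second-order condition and strict complementarity; global convergence for strongly convex problems is treated in \cite{W25}. The closest result without regularization is due to D.~and G.~Wachsmuth \cite{WW}, who differentiate the signum function and obtain local superlinear convergence for bang-bang problems. They assume that the gradient of the switching function does not vanish on the switching set, which rules out singular sets. On regular interfaces we use their derivative.

Several other ideas are borrowed. Writing the Hessian of a bilinear problem as a Dirichlet form weighted by the quotient of adjoint and state comes from Mazari, Nadin and Privat \cite{MNP}, and a free boundary equation for the switching function is used in \cite{FMP}. There the sign leads to bang-bang controls and unstable free boundary problems, whereas here it leads to a monotone problem. Exact expansions are used in \cite{ADH} to certify global optimality when the adjoint is small. Combining a monotone subproblem with a linear step follows the semismooth$^*$ method \cite{GO} and the Newton methods of \cite{CW23,ACHP}. The latter rest on Newton differentiability for obstacle problems \cite{CW23,CW23b}. Our subproblem is instead a variational inequality of the second kind, whose directional differentiability is studied under structural assumptions in \cite{CM}. We therefore include a proof of the auxiliary linearization property that we need.

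Section~\ref{sec:opt} reformulates the optimality system and introduces a nondegeneracy condition. Section~\ref{sec:small} verifies this condition for small parameters and proves uniqueness. The linearization of $H_0$ is analyzed in Section~\ref{sec:lin}, and the convergence theorems follow in Section~\ref{sec:newton}.

\section{Optimality conditions}\label{sec:opt}

Throughout, $\Omega\subset\R^N$, $N\in\{2,3\}$, is a box or a bounded domain with smooth boundary, and $f,z\in L^\infty(\Omega)$. We put $X=H^1(\Omega)$ and write $\norm\cdot$ and $\norm\cdot_*$ for the norms of $L^2(\Omega)$ and $X^*$. The operator $\Delta:X\to X^*$ is the Neumann Laplacian, $A_u=-\Delta+u$, and $q^\pm=\max(\pm q,0)$. Level sets and neighborhoods are taken in $\Ob$. Let $W=\{q\in X:\Delta q\in L^\infty(\Omega)\}$, with norm $\norm q_\infty+\norm{\Delta q}_\infty$. We use the classical estimate
\begin{equation}\label{eq:log}
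|\nabla q(x)-\nabla q(x')|\le C\norm q_W|x-x'|\bigl(1+\bigl|\log|x-x'|\bigr|\bigr).
\end{equation}
It follows from the bounds $|D_x^jG(x,x')|\le C|x-x'|^{2-N-j}$, $j=1,2$, for the Green function \cite{Kr}, and by even reflection for a box. In particular, $W$ embeds compactly into $C^1(\Ob)$.

Elements of $X$ are identified with their quasi-continuous representatives on $\Ob$. The following facts can be found in \cite{AH}. Quasi-every (q.e.) point is a Lebesgue point, sets of zero capacity are $\mathcal H^{N-1}$-null, and strong convergence implies q.e.\ convergence of a subsequence. The Newtonian (for $N=2$, logarithmic) potential of a finite measure on $\Ob$ is finite q.e. Finally, by \cite[Theorem~9.1.3]{AH} and truncation:
\begin{itemize}
\item[(A)] If $0\le\psi\in X$ vanishes q.e.\ on a compact set $E$, then $\psi$ is a strong limit of bounded functions $0\le\phi\le\psi$ that vanish near $E$.
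\end{itemize}
A \emph{cutoff} for $E$ is a Lipschitz function $0\le\zeta\le1$ that equals $1$ near $E$.

\subsection{Reformulation}

Set
\[
\tau_i=\tfrac\alpha2(u_i+u_{i+1}),\qquad d_i=u_{i+1}-u_i,\qquad Q=\bigcup_{i<d}\,[\tau_i+\gamma u_i,\tau_i+\gamma u_{i+1}].
\]
The maximal monotone graph $H_\gamma$ equals $u_1$ to the left of $Q$. Its distributional derivative is $\pi=\gamma^{-1}\one_Q\,d\tau$ if $\gamma>0$, and is the sum $\pi$ of point masses $d_i$ at the $\tau_i$ if $\gamma=0$. For $u\in U$ let $y=A_u^{-1}f$, $w=A_u^{-1}(z-y)$, and
\[
P(u)=-\calF'(u)=-yw,\qquad \Phi(u)=2\nabla y\cdot\nabla w+y(y-z)-fw .
\]
We call $\bar u\in U$ \emph{stationary} if $\bar u\in H_\gamma(\bar p)$ a.e., where $\bar p=P(\bar u)$. Minimizers of \eqref{eq:prob} exist and are stationary \cite{CK16}. The functions $y$, $w$ and $P(u)$ are bounded in $W$ uniformly on $U$, and the product rule gives
\begin{equation}\label{eq:id}
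-\Delta P(u)+2uP(u)=\Phi(u).
\end{equation}
We fix $M\ge\sup_U\norm{\Phi(u)}_\infty$ and put $\calB=\{\xi:\norm\xi_\infty\le M\}$. For $k\in X^*$ define
\begin{equation}\label{eq:eta}
\begin{gathered}
\eta=-A_u^{-1}(yk),\qquad \omega=-A_u^{-1}(wk+\eta),\qquad P'(u)k=-(w\eta+y\omega),\\
\Phi'(u)k=2\nabla\eta\cdot\nabla w+2\nabla y\cdot\nabla\omega+(2y-z)\eta-f\omega .
\end{gathered}
\end{equation}
The operators $P'(u):X^*\to X$ and $\Phi'(u):X^*\to L^2(\Omega)$ are uniformly bounded, and
\begin{equation}\label{eq:hess}
\calF''(u)k^2:=-\dual{k,P'(u)k}=\norm\eta^2+2\dual{k,w\eta}.
\end{equation}
On $U$, convergence in $X^*$ is equivalent to weak convergence in $L^2(\Omega)$.

\begin{lemma}\label{lem:taylor}
Let $u\to\bar u$ in $X^*$ within $U$. Then $P(u)\to P(\bar u)$ in $C^1(\Ob)$, $\Phi(u)\to\Phi(\bar u)$ in $L^\infty(\Omega)$, and $P'(u)\to P'(\bar u)$ in norm. With $k=u-\bar u$,
\[
\norm{P(u)-P(\bar u)-P'(u)k}_X+\norm{\Phi(u)-\Phi(\bar u)-\Phi'(u)k}=o(\norm k_*).
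\]
\end{lemma}
\begin{proof}
We have $A_u(y-\bar y)=-\bar yk$ and $A_u(w-\bar w)=-\bar wk-(y-\bar y)$. Thus both differences are $O(\norm k_*)$ in $X$, and they tend to zero in $C^1(\Ob)$ by compactness. Moreover $A_u\to A_{\bar u}$ in norm, since $X$ embeds compactly into $L^2(\Omega)$. This proves the continuity statements. The right-hand sides of
\[
A_u(y-\bar y-\eta)=(y-\bar y)k,\qquad A_u(w-\bar w-\omega)=(w-\bar w)k-(y-\bar y-\eta)
\]
are $o(\norm k_*)$ in $X^*$. The remaining terms in the expansions are products of two differences; we estimate one in $C^1(\Ob)$ and the other in $X$.
\end{proof}

Since the thresholds $\tau_i$ are positive, \eqref{eq:id} leads to a monotone problem.

\begin{proposition}\label{prop:sub}
For every $\xi\in\calB$ there is a unique solution $(p_\xi,u_\xi)\in W\times U$ of
\begin{equation}\label{eq:sub}
-\Delta p+2up=\xi,\qquad u\in H_\gamma(p)\ \text{a.e.}
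\end{equation}
The $p_\xi$ are bounded in $W$, and
\begin{equation}\label{eq:lip}
\norm{p_\xi-p_{\xi'}}_X+\norm{u_\xi-u_{\xi'}}_{L^1}\le C\norm{\xi-\xi'},\qquad
\norm{p_\xi-P(u_\xi)}_X\le C\norm{\xi-\Phi(u_\xi)}.
\end{equation}
If $\bar u$ is stationary and $\bar\xi=\Phi(\bar u)$, then $(p_{\bar\xi},u_{\bar\xi})=(\bar p,\bar u)$.
\end{proposition}
\begin{proof}
If $u\in H_\gamma(s)$ and $u'\in H_\gamma(s')$ with $s\ge s'$ and $u\ge u'$, then
\begin{equation}\label{eq:mono}
su-s'u'\ge u_1(s-s')+\tau_1(u-u').
\end{equation}
Hence $s\mapsto2sH_\gamma(s)$ is the subdifferential of a strongly convex function of quadratic growth. This gives existence and uniqueness of $p$ and $2up$, and the estimate in $X$. It also determines $u$, because $u=u_1$ where $p=0$. The maximum principle yields $|p|\le M/(2u_1)$.

Testing the difference of two equations with approximations of $\operatorname{sign}(p-p')$, and using $\Delta p=\Delta p'$ a.e.\ on $\{p=p'\}$, gives $2\norm{up-u'p'}_{L^1}\le\norm{\xi-\xi'}_{L^1}$. The $L^1$ estimate now follows from \eqref{eq:mono}. The other claims follow from \eqref{eq:id}.
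\end{proof}

\subsection{Nondegeneracy}

For $q\in W$ we introduce the degenerate zero set and the interface measure
\[
Z[q]=\{q=0,\ \nabla q=0\},\qquad \nu[q]=|\nabla q|^{-1}\mathcal H^{N-1}\big|_{\{q=0,\ \nabla q\ne0\}} .
\]
Let $V[q]$ be the Hilbert space of all $\phi\in X\cap L^2(\nu[q])$ that vanish q.e.\ on $Z[q]$, with squared norm $\norm\phi_X^2+\int\phi^2d\nu[q]$. By (A) and dominated convergence, bounded functions vanishing near $Z[q]$ are dense in it. Away from $Z[q]$ we have the following version of the results in \cite[\S3]{WW}.

\begin{lemma}\label{lem:reg}
Let $q_n,q\in W$ with $q_n\to q$ in $C^1(\Ob)$, let $h\in C(\Ob)$ vanish near $Z[q]$, and let $\phi_n\wkto\phi$, $\psi_n\wkto\psi$ in $X$. Then
\[
\int h\phi_n\psi_n\,d\nu[q_n]\to\int h\phi\psi\,d\nu[q].
\]
If $q_n=q+t_n\phi_n$ with $t_n>0$, then $t_n^{-1}\int h(\one_{\{q_n>0\}}-\one_{\{q>0\}})\psi_n\,dx$ has the same limit.
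\end{lemma}
\begin{proof}
At boundary points, $\nabla q$ is tangent to the boundary (for a box, to each adjacent face). By a partition of unity we may thus work in a chart where $\Ob$ is a product of an interval and a set $D\subset\R^{N-1}$, $\partial_1q\ge c>0$, and $q$ changes sign along each interval. The zero sets of $q_n$ and $q$ are graphs of functions $s_n\to s$ that converge uniformly on $D$. If $\rho$ is the Jacobian of the chart, the first integral equals
\[
\int_D\bigl(h\rho\,\phi_n\psi_n/\partial_1q_n\bigr)(s_n(x'),x')\,dx' .
\]
The traces of $\phi_n$ on the two graphs differ in $L^2(D)$ by at most $C\norm{s_n-s}_\infty^{1/2}\norm{\phi_n}_X$, and likewise for $\psi_n$. Compactness of the trace on the fixed graph proves the first claim. Differentiating the position of the zero on each interval shows that the second expression equals $\int_0^1\int h\phi_n\psi_n\,d\nu[q+rt_n\phi_n]\,dr$. The first claim applies to the inner integral uniformly in $r$.
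\end{proof}

We linearize the relation $u\in H_\gamma(p)$ by a subspace. For a measure $\nu$ and a Hilbert space $V\subset X\cap L^2(\nu)$, normed as above, let
\[
\Lambda(V,\nu)=\Bigl\{(v,k)\in V\times X^*:\ \dual{k,\phi}=\int v\phi\,d\nu\ \text{ for all }\phi\in V\Bigr\},
\]
with the norm of $X\times X^*$. On this space $\dual{k,v}\ge0$. By the Riesz theorem in $V$,
\begin{equation}\label{eq:minty}
(v,k)\mapsto v+A_1^{-1}k\quad\text{is an isomorphism of }\Lambda(V,\nu)\text{ onto }X .
\end{equation}
For $p\in W$ put $\Lambda_p=\Lambda(V_p,\nu_p)$, where
\begin{align*}
V_p&=X,& \nu_p&=\gamma^{-1}\one_{\{p\in Q\}}\,dx&&\text{if }\gamma>0,\\
V_p&=\textstyle\bigcap_iV[p-\tau_i],& \nu_p&=\textstyle\sum_id_i\,\nu[p-\tau_i]&&\text{if }\gamma=0 .
\end{align*}
Here $v$ is the increment of $p$ and $k$ that of $u$. For $\gamma=0$, regular interfaces move, while $v$ vanishes and $k$ is free on the degenerate set $Z_p=\bigcup_iZ[p-\tau_i]$.

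At a stationary point $\bar u$ we need a larger set $\bar\Lambda\subset X\times X^*$ and a curvature term $\calC$.
\begin{itemize}
\item For $\gamma>0$, $(v,k)\in\bar\Lambda$ means $k=\gamma^{-1}\chi v$ for some $\chi$ with $\one_{\{\bar p\in\operatorname{int}Q\}}\le\chi\le\one_{\{\bar p\in Q\}}$. We set $\calC(v,k)=\gamma\norm k^2$.
\item For $\gamma=0$, $(v,k)\in\bar\Lambda$ means that $\calC(v,k):=\int v^2d\nu_{\bar p}$ is finite and $\dual{k,\phi}=\int v\phi\,d\nu_{\bar p}$ for all $\phi\in V_{\bar p}$.
\end{itemize}
The nondegeneracy condition is the following.
\begin{itemize}
\item[(H)] If $(v,k)\in\bar\Lambda$, $v=P'(\bar u)k$ and $\calF''(\bar u)k^2+\calC(v,k)\le0$, then $k=0$.
\end{itemize}
If $\gamma>0$ and $|\{\bar p\in\partial Q\}|=0$ as in \cite{CK16}, or if $\gamma=0$ and $Z_{\bar p}=\emptyset$ as in \cite{WW}, then (H) just says that the linearized optimality system is injective. No coercivity has to be assumed, because of the next lemma.

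\begin{lemma}\label{lem:garding}
Let $\calK\subset X^*$ be the annihilator of the functions that vanish on $\{\bar p>\tau_1/2\}$. On $\calK$, the form $\calF''(\bar u)$ is weakly sequentially lower semicontinuous and
\[
\calF''(\bar u)k^2\ge c\norm k_*^2-C\norm\eta^2,\qquad \eta=-A_{\bar u}^{-1}(\bar yk),\quad c>0 .
\]
\end{lemma}
\begin{proof}
On $\{\bar p>\tau_1/2\}$, both $|\bar y|$ and $-\bar w/\bar y=\bar p/\bar y^2$ have positive lower bounds. Extend $1/\bar y$ and $-\bar w/\bar y$ from this set to Lipschitz functions $\sigma_0$ and $\sigma\ge c>0$ on $\Ob$. For $k\in\calK$ we get $k=-\sigma_0A_{\bar u}\eta$, so $\norm k_*\le C\norm\eta_X$. Furthermore,
\[
\dual{k,\bar w\eta}=\dual{A_{\bar u}\eta,\sigma\eta}=\int\sigma|\nabla\eta|^2+\eta\nabla\sigma\cdot\nabla\eta+\bar u\sigma\eta^2\,dx .
\]
Both claims now follow from \eqref{eq:hess}.
\end{proof}

\section{Uniqueness for small parameters}\label{sec:small}

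We next verify (H) under an assumption on the data alone:
\begin{itemize}
\item[(D)] $f,z\in C^{0,\vartheta}(\Ob)$ for some $\vartheta\in(0,1)$, $f\ge0$, and $f\not\equiv0$.
\end{itemize}
The maximum principle then gives $y(u)\ge y(u_d)\ge c>0$ on $\Ob$ for all $u\in U$. Let $a=\alpha+\gamma\le1$, so that $Q\subset[u_1a,u_da]$. The constants in the next two results depend only on $\Omega$, $\vartheta$, $f$, $u_1$, $u_d$ and a bound for $\norm z_{C^{0,\vartheta}}$. For a stationary point $\bar u$ define
\[
I=\{\tfrac12u_1a\le\bar p\le2u_da\},\qquad F=I\cap\{|\nabla\bar p|\le a^{2/3}\},\qquad \kappa=\frac{1+\vartheta}{2+\vartheta}\in\bigl(\tfrac12,\tfrac23\bigr).
\]
The point of this splitting is that $\bar w/\bar y$ varies slowly on $F$, while the curvature term is large on $I\setminus F$.

\begin{lemma}\label{lem:sigma}
Under (D) there is a Lipschitz function $\sigma$ with $ca\le\sigma\le Ca$, $|\nabla\sigma|\le Ca^\kappa$, and $\sigma=-\bar w/\bar y$ on $F$.
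\end{lemma}
\begin{proof}
The coefficient $\bar u$ cancels from the equation for $\varrho=-\bar w/\bar y$:
\[
\Delta\varrho=-2\bar y^{-1}\nabla\bar y\cdot\nabla\varrho-\bar y^{-2}\bigl(f\bar w+\bar y(\bar y-z)\bigr).
\]
By \eqref{eq:log}, the right-hand side is bounded in $C^{0,\vartheta}(\Ob)$. The Schauder estimate for the Neumann problem (even reflection for a box) shows that $\varrho$ has an extension that is bounded in $C^{2,\vartheta}(\R^N)$. Since $\varrho=\bar p/\bar y^2$, we have $ca\le\varrho\le Ca$ and $|\nabla\varrho|\le Ca^{2/3}$ on $F$. For $x,x'\in F$ at distance $\ell$, the trapezoidal rule on the segment joining them gives
\[
|\varrho(x)-\varrho(x')|\le C\min\{a,\ a^{2/3}\ell+\ell^{2+\vartheta}\}\le Ca^\kappa\ell .
\]
For the last step, distinguish $\ell\le a^{1/(2+\vartheta)}$ and $\ell>a^{1/(2+\vartheta)}$. We extend $\varrho|_F$ with the same Lipschitz constant and truncate. If $F=\emptyset$, we take $\sigma=a$.
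\end{proof}

\begin{proposition}\label{prop:small}
Under (D) there is $a_0>0$ such that, for $\alpha+\gamma\le a_0$, every stationary point $\bar u$ satisfies (H) and
\begin{equation}\label{eq:growth}
J(u)\ge J(\bar u)+\tfrac14\norm{y(u)-\bar y}^2\qquad\text{for all }u\in U .
\end{equation}
In particular, there is exactly one stationary point.
\end{proposition}
\begin{proof}
Let $b=\bar w+\sigma\bar y$. Then $b=0$ on $F$ and $|b|\le C(a+|\bar p|)$ on $\Ob$. Consequently $b^2\le Ca^{2/3}|\nabla\bar p|^2$ on $I$. Write $T(\eta)=\norm\eta^2+\norm\eta\norm{\nabla\eta}$. If $u\in U$ and $A_u\eta=-\bar yk$, then
\begin{equation}\label{eq:split}
\dual{k,\bar w\eta}=\dual{A_u\eta,\sigma\eta}+\dual{k,b\eta}\ge ca\norm{\nabla\eta}^2-Ca^\kappa T(\eta)+\dual{k,b\eta}.
\end{equation}
Since $\kappa>\frac12$, for any fixed $C'$ and small $a$ we have
\begin{equation}\label{eq:absorb}
C'a^\kappa T(\eta)\le\tfrac14\norm\eta^2+ca\norm{\nabla\eta}^2 .
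\end{equation}

\emph{Step 1: condition (H).} For smooth $\eta$, testing $\Delta\bar p$ with $\eta^2\min\{1,(\bar p-\tau)^+/t\}$ gives
\[
\frac1t\int_{\{\tau\le\bar p\le\tau+t\}}\eta^2|\nabla\bar p|^2\,dx\le CT(\eta)\qquad(\tau\in\R,\ t>0).
\]
For $\gamma>0$ we apply this to the components of $Q$. For $\gamma=0$ we take $\tau=\tau_i-t$ and let $t\to0$ using Lemma~\ref{lem:reg}. In both cases $\int\eta^2|\nabla\bar p|^2d\nu_{\bar p}\le CT(\eta)$, and Fatou's lemma extends this to $\eta\in X$. Thus $\int b^2\eta^2d\nu_{\bar p}\le Ca^{2/3}T(\eta)$. For $\gamma=0$ it follows that $b\eta\in V_{\bar p}$, because $Z_{\bar p}\subset F$. Every $(v,k)\in\bar\Lambda$ therefore satisfies
\[
2|\dual{k,b\eta}|\le\calC(v,k)+Ca^{2/3}T(\eta).
\]
With $\eta=-A_{\bar u}^{-1}(\bar yk)$, we obtain from \eqref{eq:hess}, \eqref{eq:split} and \eqref{eq:absorb} that $\calF''(\bar u)k^2+\calC(v,k)\ge\frac12\norm\eta^2$. As $\bar y>0$, this proves (H).

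\emph{Step 2: growth.} Let $u\in U$, $k=u-\bar u$ and $\eta=y-\bar y$, so that $A_u\eta=-\bar yk$ and $A_{\bar u}\eta=-yk$. With $D=g_\gamma(u)-g_\gamma(\bar u)-\bar pk\ge0$, the adjoint equation gives
\begin{equation}\label{eq:exact}
\begin{aligned}
J(u)-J(\bar u)&=\tfrac12\norm\eta^2-\int\bar pk\,\frac y{\bar y}\,dx+\calG_\gamma(u)-\calG_\gamma(\bar u)\\
&=\tfrac12\norm\eta^2+\dual{k,\bar w\eta}+\int D\,dx .
\end{aligned}
\end{equation}
Stationarity implies $\bar pk\le0$ wherever $\bar p\notin[0,u_da]$. The first line is therefore at least $\frac12\norm\eta^2-C_0a$, which proves \eqref{eq:growth} if $\norm\eta^2\ge4C_0a$. Otherwise $\norm\eta_\infty\le Ca^{1/(N+2)}$, since $\nabla\eta$ is uniformly bounded. For $\phi\in\R$, the Fenchel--Young inequality yields pointwise
\[
D+k\phi\ge-\int_{\bar p}^{\bar p-\phi}(H_\gamma(s)-\bar u)\,ds\ge-\int\bigl(|\phi|-|\bar p-\tau|\bigr)^+d\pi(\tau).
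\]
Take $\phi=b\eta$. The right-hand side vanishes on $F$. For small $a$ it also vanishes outside $I$, where $\dist(\bar p,Q)\ge c(a+|\bar p|)$. On $I\setminus F$ we have $|\phi|\le e:=Ca|\eta|$ and $1\le a^{-4/3}|\nabla\bar p|^2$. Testing $\Delta\bar p$ with $\int_0^{\bar p-\tau}(e-|s|)^+ds$ shows that
\[
\int\bigl(e-|\bar p-\tau|\bigr)^+|\nabla\bar p|^2\,dx\le\tfrac12\norm{\Delta\bar p}_\infty\norm e^2+\norm{\nabla\bar p}_\infty\norm e\norm{\nabla e}\le Ca^2T(\eta).
\]
Since $\pi$ has mass $u_d-u_1$, we conclude that $\int D\,dx+\dual{k,b\eta}\ge-Ca^{2/3}T(\eta)$. Now \eqref{eq:split}, \eqref{eq:absorb} and \eqref{eq:exact} give \eqref{eq:growth}. Uniqueness follows because $\eta=0$ implies $k=0$.
\end{proof}

\begin{example}\label{ex}
Let $\gamma=0$. Condition (H) does not restrict the switching set. Indeed, take any smooth $\bar p>0$ on $\Ob$ with $\partial_{\mathbf n}\bar p=0$ and any measurable $\bar u\in H_0(\bar p)$. Put $\bar y=\sqrt{\bar p}$, $f=A_{\bar u}\bar y$ and $z=\bar y-f$. Then $\bar w=-\bar y$, so $\bar u$ is stationary, and $\dual{k,\bar w\eta}=\dual{A_u\eta,\eta}$ whenever $A_u\eta=-\bar yk$. By \eqref{eq:hess} and \eqref{eq:exact}, (H) holds and $\bar u$ is the unique minimizer.

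Singular sets also occur under (D) for all small $\alpha$. Let $f=1$ and let $z$ be a constant with $1/z\in(u_i,u_{i+1})$. The minimizer is then the constant $1/\bar y\in(u_i,u_{i+1})$ with $\bar y^2(\bar y-z)=\tau_i$.

Such sets survive perturbations. Suppose that the unique minimizer equals a constant $u_*\in(u_i,u_{i+1})$ on a ball $B\Subset\Omega$. Then $\bar p=\tau_i$ and $\bar\xi=2u_*\tau_i$ on $B$. As $z'\to z$ in $L^\infty(\Omega)$, minimizers $u'$ converge weakly to $\bar u$, so the associated $p'$ and $\xi'$ converge uniformly. For $z'$ near $z$, \eqref{eq:sub} thus gives $\Delta p'\ge c>0$ on $B\cap\{p'>\tau_i\}$. If $p'(x_0)>\tau_i$ for some $x_0\in\frac12B$, the maximum principle for $p'-\tau_i-\frac c{2N}|x-x_0|^2$ on this set contradicts the smallness of $p'-\tau_i$ on $\partial B$. The case $p'(x_0)<\tau_i$ is analogous. Hence $p'=\tau_i$ and $u'=\xi'/(2\tau_i)\in(u_i,u_{i+1})$ on $\frac12B$.
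\end{example}

\section{Linearization of the switching law}\label{sec:lin}

The aim of this auxiliary section is Corollary~\ref{cor:ss}, which says that $\Lambda_p$ approximates solutions of \eqref{eq:sub} to first order. For $\gamma=0$, the difficulty lies near the degenerate set.

\subsection{Truncation near degenerate points}

Fix $M_0$ and consider functions $q$ with $\norm q_W\le M_0$. Let
\[
\Omega_r=\Omega_r(x)=\Ob\cap\overline{B_r(x)},\qquad S_q(x,r)=r^{-1}\max_{\Omega_r(x)}|\nabla q|\qquad(x\in\Ob).
\]
There is $r_0>0$ such that for $r\le r_0$ the sets $\Omega_r$ have measure at least $cr^N$ and satisfy the scaled Poincar\'e inequalities uniformly, and
\begin{gather*}
\sup_{\Omega_{r/2}}q^-\le C\bigl(r^{-N/2}\norm{q^-}_{L^2(\Omega_r)}+M_0r^2\bigr),\qquad
r\sup_{\Omega_{r/8}}|\nabla q|\le C\bigl(\sup_{\Omega_{r/4}}|q|+M_0r^2\bigr),\\
\sup_{\Omega_{r/4}}(q+s)\le C\bigl(q(x)+s+M_0r^2\bigr)\quad\text{if $s\in\R$ and $q+s\ge0$ on }\Omega_{r/2}.
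\end{gather*}
These are the local maximum principle, the gradient estimate and Harnack's inequality \cite[Chapter~8]{GT}. At the boundary they are applied after even reflection in normal coordinates.

\begin{lemma}\label{lem:two}
There are $L,\theta>0$, depending only on $\Omega$ and $M_0$, with the following property. If $r\le r_0$, $|q(x)|\le r^2$ and $S_q(x,r/8)\ge\max\{L,S_q(x,r)/8\}$, then
\begin{equation}\label{eq:two}
|\Omega_r\cap\{q>0\}|>\theta r^N\quad\text{and}\quad|\Omega_r\cap\{q<0\}|>\theta r^N .
\end{equation}
\end{lemma}
\begin{proof}
By symmetry, suppose that the second inequality fails, with $\theta\le1$. On $\Omega_r$ we have $|q|\le Cr^2(1+S_q(x,r))$. Hence $s=\sup_{\Omega_{r/2}}q^-\le Cr^2(1+\theta^{1/2}S_q(x,r))$. Harnack's inequality and the gradient estimate give $S_q(x,r/8)\le C_1(1+\theta^{1/2}S_q(x,r))$. This is impossible if $16C_1\theta^{1/2}\le1$ and $L>2C_1$.
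\end{proof}

We say that a finite measure $\mu$ on $\Ob$ \emph{controls} $0\le\psi\in X$, relative to $q$, if
\begin{equation}\label{eq:control}
r^{-2}\int_{\Omega_r(x)}\psi^2\,dx\le(1+S_q(x,r))\,\mu(\Omega_r(x))\quad\text{whenever $r\le r_0$ and \eqref{eq:two} holds.}
\end{equation}

\begin{lemma}\label{lem:control}
Every $0\le\psi\in V[q]$ is controlled by $C(|\nabla\psi|^2dx+\psi^2\nu[q])$, with $C=C(\Omega,M_0)$. If $0\le\psi_n\wkto\psi$ in $X$, then $\psi$ is controlled by some finite measure in each of the following cases:
\begin{itemize}
\item[(a)] $\int_{\{0<q^-<t_n\psi_n\}}\psi_n\,dx=O(t_n)$ for some $t_n\to0^+$;
\item[(b)] $\psi_n$ is bounded in $V[q_n]$, where $\norm{q_n}_W\le M_0$ and $q_n\to q$ in $C^1(\Ob)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B=\Omega_r(x)$ satisfy \eqref{eq:two}, and let $S=S_q(x,r)$. Poincar\'e's inequality gives $\int_B|e|\le Cr\int_B|\nabla e|$ for $e\in W^{1,1}(\Omega)$ vanishing on $\{q>0\}$, and
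\[
\int_B\psi^2\le C\int_{B\cap\{q<0\}}\psi^2+Cr^2\int_B|\nabla\psi|^2 .
\]
By Young's inequality, a multiple of a measure $\mu\ge|\nabla\psi|^2dx$ therefore controls $\psi$ if
\begin{equation}\label{eq:half}
\int_{B\cap\{q<0\}}\psi^2\le Cr\norm\psi_{L^2(B)}\mu(B)^{1/2}+Cr^2S\mu(B).
\end{equation}

For the first claim we may assume by density that $\psi$ is bounded and vanishes near $Z[q]$. The function $e=\psi^2\min\{1,q^-/t\}$ satisfies $|\nabla e|\le2\psi|\nabla\psi|+rSt^{-1}\psi^2\one_{\{-t<q<0\}}$ on $B$. Letting $t\to0$ and using Lemma~\ref{lem:reg} gives \eqref{eq:half}.

In case (a), take $e=\min\{\psi_n,q^-/t_n\}^2$, which tends to $\psi^2\one_{\{q<0\}}$ in $L^1$. On $B$,
\[
|\nabla e|\le2\psi_n|\nabla\psi_n|+2rSt_n^{-1}\psi_n\one_{\{0<q^-<t_n\psi_n\}} .
\]
Since $B$ is compact, \eqref{eq:half} holds for any weak-$*$ limit point $\mu$ of the bounded sequence of measures $(|\nabla\psi_n|^2+t_n^{-1}\psi_n\one_{\{0<q^-<t_n\psi_n\}})\,dx$.

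In case (b), \eqref{eq:two} also holds for $q_n$ if $n$ is large. We pass to the limit in \eqref{eq:control} along a weak-$*$ convergent subsequence of the measures from the first claim.
\end{proof}

For $j\ge1$ put $r_j=8^{-j}r_0$ and
\[
D_j[q]=\{x:S_q(x,r_l)<L\text{ for some }l\ge j\},\quad E_j[q]=Z[q]\setminus D_j[q],\quad O[q]=\{|\nabla q|^2>L^2|q|\}.
\]
The quantity $S_q(x,r)$ is upper semicontinuous in $(q,x)\in C^1(\Ob)\times\Ob$. Hence $D_j[q]$ is open and $E_j[q]$ is compact. If $q_n\to q$ in $C^1(\Ob)$, every compact subset of $D_j[q]$ lies in $D_j[q_n]$ for large $n$.

\begin{lemma}\label{lem:cut}
Let $\mu$ control $\psi$, and let $\mathcal E=\mu(\Ob)+\norm\psi_X^2$. Then $\psi=0$ q.e.\ on $E_j[q]$. Moreover, there is $\psi^j\in X$ with $0\le\psi^j\le\psi$ that vanishes on $D_j[q]\cap O[q]$ and satisfies
\[
\norm{\psi^j}_X^2\le C\mathcal E,\qquad\norm{\psi-\psi^j}^2\le Cr_j^2\mathcal E,\qquad C=C(\Omega,M_0).
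\]
\end{lemma}
\begin{proof}
Write $S_l=S_q(x,r_l)$. For $x\in E_j[q]$ and $l\ge j$, \eqref{eq:log} gives $L\le S_l\le Cl$. Call $l$ good if $S_{l+1}\ge S_l/8$; then $\Omega_{r_l}(x)$ satisfies \eqref{eq:two} by Lemma~\ref{lem:two}. Since always $L\le S_{l+1}\le8S_l$, the good indices have lower density at least $\frac12$. If $x$ is a Lebesgue point with $\psi(x)>0$, then \eqref{eq:control} gives $r_l^{2-N}\mu(\Omega_{r_l}(x))\ge c/l$ for all large good $l$. The sum of these terms diverges, so the potential of $\mu$ is infinite at $x$. This proves the first claim.

For $x\in D_j[q]\cap O[q]$ we have $\nabla q(x)\ne0$, so $S_l\to\infty$. Choose $l\ge j$ with $S_l<L\le S_{l+1}$. Then $|q(x)|<L^{-2}|\nabla q(x)|^2<r_l^2$, and Lemma~\ref{lem:two} yields $r_l^{-2}\int_{\Omega_{r_l}}\psi^2\le(1+L)\mu(\Omega_{r_l})$. By Vitali's lemma, there are disjoint closed balls $B_i$ of this kind, with radii $\rho_i\le r_j$, such that the $5B_i$ cover $D_j[q]\cap O[q]$. Extend $\psi$ to $H^1(\R^N)$ and let $\mathcal M$ be the Hardy--Littlewood maximal operator. The Sobolev--Poincar\'e inequality with exponent $\frac32$ gives
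\[
\rho_i^{-2}\int_{6B_i}\psi^2\,dx\le C\mu(B_i)+C\int_{B_i}\bigl(\mathcal M|\nabla\psi|^{3/2}\bigr)^{4/3}dx .
\]
Since $\mathcal M$ is bounded on $L^{4/3}$, the sum over $i$ is at most $C\mathcal E$. Take $0\le\zeta_i\le1$ with $\zeta_i=1$ on $5B_i$, $\zeta_i=0$ outside $6B_i$, and $|\nabla\zeta_i|\le1/\rho_i$. The functions $(1-\max_{i\le n}\zeta_i)\psi$ satisfy both estimates, and we let $\psi^j$ be their limit.
\end{proof}

\subsection{Difference quotients}

We first treat one threshold. Let $\norm{q_n}_W,\norm q_W\le M_0$ and
\[
\one_{\{q_n>0\}}\le\lambda_n\le\one_{\{q_n\ge0\}},\qquad\one_{\{q>0\}}\le\lambda\le\one_{\{q\ge0\}} .
\]
Assume that, for some $t_n\to0^+$,
\begin{equation}\label{eq:quot}
\delta_n=\frac{q_n-q}{t_n}\wkto\delta\ \text{ in }X,\qquad m_n=\frac{\lambda_n-\lambda}{t_n}\wkto m\ \text{ in }X^* .
\end{equation}
Then $q_n\to q$ in $C^1(\Ob)$, and $m_n\delta_n\ge0$ is bounded in $L^1$. We abbreviate $Z=Z[q]$, $\nu=\nu[q]$ and $\nu_n=\nu[q_n]$. For every cutoff $\zeta$ for $Z$ and every $\phi\in X$, Lemma~\ref{lem:reg} gives
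\begin{equation}\label{eq:away}
\dual{m,(1-\zeta)\phi}=\int(1-\zeta)\delta\phi\,d\nu,\qquad\int\delta^2d\nu\le\liminf_n\dual{m_n,\delta_n};
\end{equation}
for the inequality, use the weight $1-\zeta$ and shrink $\supp\zeta$ to $Z$. The next lemma plays the role that polyhedricity has for obstacle problems \cite{Mi,CW23b}.

\begin{lemma}\label{lem:poly}
Let $0\le\psi_n\wkto\psi$ in $X$ with $\psi\in L^2(\nu)$ and
\begin{equation}\label{eq:adm}
\int_{\{q+t_n\psi_n>0\}}(1-\lambda)\psi_n\,dx=O(t_n).
\end{equation}
Let $K(\psi)$ be the set of $\phi\in X$ with $0\le\phi\le\psi$ such that, for some $c>0$, we have $\phi\le cq^-$ a.e.\ on $\{\lambda<1\}$ in some neighborhood of $Z$. Then $\psi$ lies in the closure of $K(\psi)$ in $X$, and $\dual{m,\psi}\le\int\delta\psi\,d\nu$.
\end{lemma}
\begin{proof}
By \eqref{eq:adm}, $\psi=0$ a.e.\ on $\{q=0,\lambda<1\}$, and Lemma~\ref{lem:control}(a) applies. The closure of $K(\psi)$ is convex and hence weakly closed. By Lemma~\ref{lem:cut} and (A), it suffices to show that it contains every $\phi\in X$ with $0\le\phi\le\psi^j$ that vanishes near $E_j[q]$.

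For such $\phi$ there is a cutoff $\zeta$ for $Z$ with $\zeta\phi=0$ on $O[q]$. Put $e_n=\min\{\zeta\phi,\psi_n,q^-/t_n\}$. Where $0<q^-<t_n\min\{\zeta\phi,\psi_n\}$, we have
\[
|\nabla e_n|^2=t_n^{-2}|\nabla q|^2\le L^2t_n^{-2}q^-\le L^2\psi_n/t_n .
\]
Elsewhere $|\nabla e_n|\le|\nabla(\zeta\phi)|+|\nabla\psi_n|$ a.e. By \eqref{eq:adm}, $e_n$ is bounded in $X$, and so $e_n\wkto\zeta\phi\one_{\{q<0\}}\in X$. The functions $\phi-\zeta\phi\one_{\{q<0\}}+e_n$ belong to $K(\psi)$ and converge weakly to $\phi$. This proves the first claim.

Now let $\phi\in K(\psi)$. Where $m_n>0$, we have $\lambda<1$ and $q\le0\le q_n$, hence $q^-\le t_n\delta_n$. Thus $m_n\phi\le ct_nm_n\delta_n$ near $Z$, and $\dual{m,\zeta\phi}\le0$ for cutoffs with sufficiently small support. Adding the identity in \eqref{eq:away} and shrinking the support yields $\dual{m,\phi}\le\int\delta\phi\,d\nu$. We let $\phi\to\psi$ and use dominated convergence.
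\end{proof}

\begin{proposition}\label{prop:ss}
Under \eqref{eq:quot} we have $\dual{m,\delta}\le\liminf_n\dual{m_n,\delta_n}$. If both sequences in \eqref{eq:quot} converge strongly, then the distance from $(\delta_n,m_n)$ to $\Lambda(V[q_n],\nu_n)$ tends to zero.
\end{proposition}
\begin{proof}
On $\{q_n>0\}$ we have $1-\lambda=t_nm_n$. Hence $\psi_n=\delta_n^+$ satisfies \eqref{eq:adm}, and $\dual{m,\delta^+}\le\int(\delta^+)^2d\nu$. The symmetry $(q,\lambda)\mapsto(-q,1-\lambda)$ gives $-\dual{m,\delta^-}\le\int(\delta^-)^2d\nu$. With \eqref{eq:away}, this proves the first claim. Assume now that the convergence is strong.

\emph{Step 1: there are $\tilde\delta_n\in V[q_n]$ with $\tilde\delta_n\to\delta$ in $X$ and $\limsup\int\tilde\delta_n^2d\nu_n\le\int\delta^2d\nu$.}
For $\phi\in K(\delta^+)$ let
\[
\phi_n=\min\{\delta_n^+,(2\phi-\delta_n^+)^+\}\to\phi_\infty=\min\{\delta^+,(2\phi-\delta^+)^+\}\quad\text{in }X .
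\]
On $\{q_n=0\}$ we have $\delta_n^+=q^-/t_n$, and near $Z$ we have $\phi\le cq^-$ q.e.\ on the open set $\{q<0\}$. For large $n$, therefore, $\phi_n=0$ q.e.\ on $\{q_n=0\}$ in a fixed neighborhood of $Z$, and this neighborhood contains $Z[q_n]$. By Lemma~\ref{lem:reg}, $\phi_n\in V[q_n]$ and $\limsup\int\phi_n^2d\nu_n\le\int(\delta^+)^2d\nu$. By Lemma~\ref{lem:poly} we may let $\phi\to\delta^+$, and then $\phi_\infty\to\delta^+$. Take a diagonal sequence, treat $\delta^-$ in the same way, and subtract.

\emph{Step 2: if $v_n$ is bounded in $V[q_n]$ and $v_n\wkto v$ in $X$ along a subsequence, then $\dual{m,v}=\int\delta v\,d\nu$.}
We may assume $v_n\ge0$. By Lemma~\ref{lem:reg}, $v\in L^2(\nu)$. By Lemmas~\ref{lem:control}(b) and~\ref{lem:cut}, $v=0$ q.e.\ on each $E_j[q]$. Apply Lemma~\ref{lem:cut} to $v_n$, relative to $q_n$. The resulting functions $v_n^j$ vanish q.e.\ on $\{q_n=0\}\cap D_j[q_n]$, since $\{q_n=0\}\subset O[q_n]\cup Z[q_n]$. Along a subsequence $v_n^j\wkto v^j$, where $0\le v^j\le v$ and $v^j\wkto v$ as $j\to\infty$.

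The set of all $\phi\in X$ with $0\le\phi\le v$ and $\dual{m,\phi}=\int\delta\phi\,d\nu$ is convex and closed. By (A), it suffices to show that it contains every $\phi$ with $0\le\phi\le v^j$ that vanishes near $E_j[q]$. Choose a cutoff $\zeta$ for $Z$ with $\supp(\zeta\phi)\subset D_j[q]$. Then $e_n=\min\{\zeta\phi,v_n^j\}\wkto\zeta\phi$, and $e_n=0$ q.e.\ on all of $\{q_n=0\}$ for large $n$. Lemma~\ref{lem:reg} shows that $\zeta\phi=0$ $\nu$-a.e.

By (A), the functions $\psi_n=e_n\one_{\{q_n>0\}}$ belong to $X$, with $\norm{\psi_n}_X\le\norm{e_n}_X$. Let $\psi\le\zeta\phi$ be a weak limit point. Since
\[
0\le\int(1-\lambda)\psi_n\,dx=t_n\dual{m_n,\psi_n}=O(t_n),
\]
Lemma~\ref{lem:poly} gives $\dual{m,\psi}\le0$, whereas the strong convergence of $m_n$ gives $\dual{m,\psi}\ge0$. By symmetry, $m$ also annihilates the limit $\zeta\phi-\psi$ of $e_n\one_{\{q_n<0\}}$. Thus $\dual{m,\zeta\phi}=0=\int\zeta\delta\phi\,d\nu$, and \eqref{eq:away} completes the step.

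\emph{Step 3.} Step 1 and Lemma~\ref{lem:reg} imply $\limsup\int\zeta\tilde\delta_n^2d\nu_n\le\int\zeta\delta^2d\nu$ for each cutoff $\zeta$. The right-hand side tends to zero as $\supp\zeta$ shrinks to $Z$. Hence $\int\tilde\delta_nv_n\,d\nu_n\to\int\delta v\,d\nu$ for every sequence as in Step 2. It follows that the functionals $\phi\mapsto\dual{m_n,\phi}-\int\tilde\delta_n\phi\,d\nu_n$ tend to zero in the norm of $V[q_n]^*$. Their Riesz representatives $h_n\in V[q_n]$ tend to zero in $X$, and $(\tilde\delta_n+h_n,\,m_n-A_1h_n)\in\Lambda(V[q_n],\nu_n)$.
\end{proof}

\begin{corollary}\label{cor:ss}
Let $\gamma\ge0$, let $\bar u$ be stationary, and let $\xi\in\calB$ with $t=\norm{\xi-\bar\xi}\to0$. Then $\norm{u_\xi-\bar u}_*=O(t)$, and the distance from $(p_\xi-\bar p,u_\xi-\bar u)$ to $\Lambda_{p_\xi}$ is $o(t)$.
\end{corollary}
\begin{proof}
For $\gamma>0$ this follows from \eqref{eq:lip}, since $H_\gamma$ is Lipschitz and Newton differentiable from $L^6$ to $L^2$ with derivative $\gamma^{-1}\one_{\{p\in Q\}}$ \cite[\S4.1]{CK16}. For $\gamma=0$ it suffices to prove the claims along a subsequence of any sequence $\xi_n$ with $t_n=\norm{\xi_n-\bar\xi}\to0^+$.

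The quotients $\delta_n=(p_{\xi_n}-\bar p)/t_n$ are bounded in $X$. Decompose each coefficient as $u=u_1+\sum_id_i\lambda_i$ with $\lambda_i=\min\{1,(u-u_i)^+/d_i\}$, and let $m_{i,n}$ be the difference quotient of $\lambda_i$. It vanishes unless $|\bar p-\tau_i|\le t_n|\delta_n|$, so $|(\bar p-\tau_i)m_{i,n}|\le|\delta_n|$. Subtracting the equations \eqref{eq:sub} thus gives
\[
A_1\delta_n+\sum_i2d_i\tau_im_{i,n}=h_n,\qquad h_n\text{ bounded in }L^2(\Omega).
\]
Choose cutoffs $\zeta_i$ for the sets $\{\bar p=\tau_i\}$ with disjoint supports. Since $p_{\xi_n}\to\bar p$ uniformly,
\begin{equation}\label{eq:mi}
2d_i\tau_im_{i,n}=\zeta_i(h_n-A_1\delta_n)\qquad\text{for large }n .
\end{equation}
So $m_{i,n}$ is bounded in $X^*$, which is the first claim. Along a subsequence, $\delta_n\wkto\delta$, $m_{i,n}\wkto m_i$, and $h_n\to h$ in $X^*$. The first part of Proposition~\ref{prop:ss} yields
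\[
\limsup_n\norm{\delta_n}_X^2\le\dual{h,\delta}-\sum_i2d_i\tau_i\dual{m_i,\delta}=\norm\delta_X^2 .
\]
Hence $\delta_n$ converges strongly, and so does $m_{i,n}$ by \eqref{eq:mi}. The second part provides, for each threshold, pairs $(v_{i,n},k_{i,n})=(\delta_n,m_{i,n})+o(1)$ in the corresponding subspace. The function $v_n=\delta_n+\sum_i\zeta_i(v_{i,n}-\delta_n)$ equals $v_{i,n}$ near $\{p_{\xi_n}=\tau_i\}$. Therefore $(v_n,\sum_id_ik_{i,n})\in\Lambda_{p_{\xi_n}}$, which proves the second claim.
\end{proof}

\section{Semismooth Newton method}\label{sec:newton}

For $\gamma\ge0$ we apply Newton's method to the equation $\xi=\Phi(u_\xi)$. Given $\xi\in\calB$, one step is as follows.
\begin{enumerate}
\item Compute $(p,u)=(p_\xi,u_\xi)$ from the strongly convex problem \eqref{eq:sub}.
\item Find $(\delta p,\delta u)\in\Lambda_p$ that solves the linear equation
\begin{equation}\label{eq:step}
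\delta p-P'(u)\delta u=P(u)-p .
\end{equation}
\item Let $\calN(\xi)$ be the pointwise projection of $\Phi(u)+\Phi'(u)\delta u$ onto $[-M,M]$.
\end{enumerate}

\subsection{Local convergence}

We begin with the uniform invertibility of \eqref{eq:step}.

\begin{proposition}\label{prop:inv}
Let $\bar u$ be stationary and satisfy (H). There is $C>0$ such that, for all $\xi\in\calB$ close to $\bar\xi$ in $L^2(\Omega)$ and all $r\in X$, the equation $v-P'(u_\xi)k=r$ has a unique solution $(v,k)\in\Lambda_{p_\xi}$, and $\norm v_X+\norm k_*\le C\norm r_X$.
\end{proposition}
\begin{proof}
As $\xi\to\bar\xi$, we have $p_\xi\to\bar p$ in $C^1(\Ob)$ and $P'(u_\xi)\to P'(\bar u)$ in norm. For $\xi$ near $\bar\xi$, the set $\{p_\xi\in Q\}$ lies in $\{\bar p>\tau_1/2\}$. Thus $k\in\calK$ for all $(v,k)\in\Lambda_{p_\xi}$.

Suppose that the estimate fails. Then there are $\xi_n\to\bar\xi$ and $(v_n,k_n)\in\Lambda_{p_{\xi_n}}$ with $\norm{k_n}_*=1$ and $v_n-P'(\bar u)k_n\to0$. In particular,
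\begin{equation}\label{eq:contra}
\calF''(\bar u)k_n^2+\dual{k_n,v_n}\to0 .
\end{equation}
We may assume $(v_n,k_n)\wkto(v,k)$, so that $v=P'(\bar u)k$. We claim that $(v,k)\in\bar\Lambda$ and $\calC(v,k)\le\liminf\dual{k_n,v_n}$. For $\gamma>0$, take a weak-$*$ limit $\chi$ of $\one_{\{p_{\xi_n}\in Q\}}$ and note that $\dual{k_n,v_n}=\gamma\norm{k_n}^2$. For $\gamma=0$, every $\phi\in X$ that vanishes near $Z_{\bar p}$ belongs to $V_{p_{\xi_n}}$ for large $n$. Such functions are dense in $V_{\bar p}$, and the claim follows from Lemma~\ref{lem:reg}.

Now \eqref{eq:contra}, lower semicontinuity and (H) give $k=0$. Then $A_{\bar u}^{-1}(\bar yk_n)\to0$ in $L^2(\Omega)$. Since $\dual{k_n,v_n}\ge0$, the inequality of Lemma~\ref{lem:garding} contradicts \eqref{eq:contra}.

For surjectivity, consider on $\Lambda_{p_\xi}$ the operators
\[
T_s(v,k)=v-(1-s)P'(u_\xi)k+sA_1^{-1}k,\qquad0\le s\le1 .
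\]
For $\xi$ near $\bar\xi$, Lemma~\ref{lem:garding} gives $\dual{k,T_s(v,k)}\ge c\norm k_*^2-C\norm\eta^2$. Hence $\norm v_X+\norm k_*\le C(\norm{T_s(v,k)}_X+\norm\eta)$. As $k\mapsto\eta$ is compact into $L^2(\Omega)$, all $T_s$ are semi-Fredholm and have the same index. By \eqref{eq:minty} this index is zero, so the injective operator $T_0$ is onto.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\alpha>0$, $\gamma\ge0$, and let $\bar u$ be a stationary point satisfying (H).
\begin{itemize}
\item[(i)] If $\xi^0\in\calB$ is sufficiently close to $\bar\xi$ in $L^2(\Omega)$, the iteration $\xi^{n+1}=\calN(\xi^n)$ is well defined and converges q-superlinearly to $\bar\xi$ in $L^2(\Omega)$. The coefficients $u^n=u_{\xi^n}$ and their states and adjoints satisfy
\begin{equation}\label{eq:err}
\norm{u^n-\bar u}_{L^1}+\norm{y^n-\bar y}_{H^2}^2+\norm{w^n-\bar w}_{H^2}^2\le C\norm{\xi^n-\bar\xi}.
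\end{equation}
\item[(ii)] If $\gamma>0$, the semismooth Newton method of \cite{CK16} for \eqref{eq:CK} converges locally q-superlinearly to $(\bar y,\bar w)$ in $H^2(\Omega)^2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $t=\norm{\xi-\bar\xi}$ and $(p,u)=(p_\xi,u_\xi)$. By Corollary~\ref{cor:ss} there is $(v,k)\in\Lambda_p$ with $(v,k)=(p-\bar p,u-\bar u)+o(t)$. Lemma~\ref{lem:taylor} gives
\begin{equation}\label{eq:cons}
v-P'(u)k=p-P(u)+o(t)\quad\text{in }X .
\end{equation}
We add \eqref{eq:step} and apply Proposition~\ref{prop:inv} to obtain $\norm{\delta u+k}_*=o(t)$. By Lemma~\ref{lem:taylor} again,
\[
\Phi(u)+\Phi'(u)\delta u-\bar\xi=\Phi'(u)(u-\bar u+\delta u)+o(t)=o(t)\quad\text{in }L^2(\Omega).
\]
The projection is nonexpansive and fixes $\bar\xi$. Hence
\begin{equation}\label{eq:super}
\norm{\calN(\xi)-\bar\xi}=o(\norm{\xi-\bar\xi}),
\end{equation}
which proves the convergence. Estimate \eqref{eq:err} follows from \eqref{eq:lip}, the bound $\norm{u-\bar u}^2\le C\norm{u-\bar u}_{L^1}$, and $H^2$ regularity.

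(ii) System \eqref{eq:CK} is semismooth from $H^2(\Omega)^2$, with Neumann conditions, to $L^2(\Omega)^2$ \cite[\S4.2.1]{CK16}. Its Newton derivative at $(y,w)$ is
\[
(\eta,\omega)\mapsto(A_u\omega+\eta+wk,\ A_u\eta+yk),\qquad u=H_\gamma(-yw),\quad k=-\gamma^{-1}\one_{\{-yw\in Q\}}(w\eta+y\omega).
\]
This is a compact perturbation of an isomorphism, so it suffices to bound it from below uniformly near $(\bar y,\bar w)$. If this were impossible, there would be points $(y_n,w_n)\to(\bar y,\bar w)$ and unit vectors $(\eta_n,\omega_n)\wkto(\eta,\omega)$ whose images tend to zero, with $k_n\wkto k$ in $L^2(\Omega)$. The limits satisfy \eqref{eq:eta} at $\bar u$. With $v=P'(\bar u)k$ we have $(v,k)\in\bar\Lambda$ and $\gamma\norm k^2\le\dual{k,v}=-\calF''(\bar u)k^2$. By (H), $k=0$, and so $\eta=\omega=0$. Then $\eta_n,\omega_n,k_n\to0$ in $L^2(\Omega)$, and $H^2$ regularity contradicts the normalization.
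\end{proof}

\subsection{Global convergence}

We safeguard the iteration by means of the residual $R(\xi)=\norm{\xi-\Phi(u_\xi)}$. Choose $s>0$ such that $1/s$ is a Lipschitz constant of $P:U\to L^2(\Omega)$. From any $\hat u^0\in U$, compute the proximal gradient iterates
\[
\hat u^{n+1}=(\mathrm{Id}+s\,\partial g_\gamma)^{-1}\bigl(\hat u^n+sP(\hat u^n)\bigr).
\]
Set $\xi^0=\Phi(\hat u^0)$, and let $\xi^{n+1}$ be whichever of $\calN(\xi^n)$ and $\Phi(\hat u^{n+1})$ has the smaller residual. If \eqref{eq:step} is not uniquely solvable, the second candidate is taken. We can now state the main result.

\begin{theorem}\label{thm:global}
Let $f,z\in C^{0,\vartheta}(\Ob)$ with $0<\vartheta<1$, $f\ge0$ and $f\not\equiv0$. There is $a_0>0$, depending only on $\Omega$, $\vartheta$, $f$, $u_1$, $u_d$ and a bound for $\norm z_{C^{0,\vartheta}}$, such that the following holds for all $\alpha>0$ and $\gamma\ge0$ with $\alpha+\gamma\le a_0$.
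\begin{itemize}
\item[(i)] Problem \eqref{eq:prob} has exactly one stationary point $\bar u$, which is its global minimizer.
\item[(ii)] If $\gamma>0$, the semismooth Newton method of \cite{CK16} converges locally q-superlinearly to $(\bar y,\bar w)$ in $H^2(\Omega)^2$.
\item[(iii)] For every $\hat u^0\in U$, the safeguarded iterates $\xi^n$ converge q-superlinearly to $\bar\xi=\Phi(\bar u)$ in $L^2(\Omega)$, and \eqref{eq:err} holds.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:small} gives (i) and (H), so (ii) follows from Theorem~\ref{thm:local}.

For (iii), we first show that
\begin{equation}\label{eq:eb}
c\norm{\xi-\bar\xi}\le R(\xi)\le C\norm{\xi-\bar\xi}\qquad\text{for }\xi\in\calB\text{ near }\bar\xi .
\end{equation}
The upper bound follows from Corollary~\ref{cor:ss} and Lemma~\ref{lem:taylor}. For the lower bound, \eqref{eq:cons}, Proposition~\ref{prop:inv} and \eqref{eq:lip} give $\norm{u_\xi-\bar u}_*\le CR(\xi)+o(t)$, where $t=\norm{\xi-\bar\xi}$. Hence $t\le R(\xi)+\norm{\Phi(u_\xi)-\Phi(\bar u)}\le CR(\xi)+o(t)$.

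By the descent lemma, $J(\hat u^{n+1})\le J(\hat u^n)-\frac1{2s}\norm{\hat u^{n+1}-\hat u^n}^2$, so $\hat u^{n+1}-\hat u^n\to0$. Moreover,
\[
\hat u^{n+1}\in H_\gamma\bigl(P(\hat u^n)-(\hat u^{n+1}-\hat u^n)/s\bigr).
\]
Since $P$ is weak-to-strong continuous and $H_\gamma$ is maximal monotone, every weak limit point of $\hat u^n$ is stationary. By (i), $\hat u^n\wkto\bar u$. Thus $\Phi(\hat u^n)\to\bar\xi$ and $R(\xi^n)\le R(\Phi(\hat u^n))\to0$.

By \eqref{eq:lip}, $p_{\xi^n}-P(u^n)\to0$, and the same argument shows that $u^n\wkto\bar u$. Consequently $\xi^n=\Phi(u^n)+o(1)\to\bar\xi$. For large $n$ the Newton step is therefore well defined, and \eqref{eq:eb} and \eqref{eq:super} yield
\[
\norm{\xi^{n+1}-\bar\xi}\le CR(\xi^{n+1})\le CR(\calN(\xi^n))=o(\norm{\xi^n-\bar\xi}).\qedhere
\]
\end{proof}

\section{Conclusion}

For the potential problem with H\"older data, a nonnegative source and small parameters, superlinear convergence requires no assumption on the solution. At the price of a strongly convex scalar subproblem for each candidate iterate, it can be obtained globally and without regularization, even when the minimizer is not multi-bang. For sources that change sign or for large parameters, our result is local and assumes (H). We have not proved that the speed of convergence is uniform in $\gamma$, and we have not studied discretizations. The diffusion problem of \cite{CK16} is not covered, since our argument depends on the identity \eqref{eq:id}.

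\end{document}
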